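# A Short Proof of Posterior Propriety for Multivariate Global-Local Small Area Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ghosh, Ghosh, Maples and Tang showed that their multivariate global-local small area model has a proper posterior under a flat prior on the regression coefficient matrix. They assume a design of full column rank, known positive definite sampling variances, and proper priors on the local and global parameters. We prove this theorem, under the same assumptions, from one norm inequality obtained by multiplying the residual by a left inverse of the design matrix. No completion of the square, factorization of the likelihood or Jacobian is needed. For proper local priors with full support, we also derive their three concentration inequalities for the shrinkage factor from a common bound.

## 1. Introduction

Area-level methods of small area estimation go back to Fay and Herriot [1], who wrote each area mean as a regression term plus a random effect. Tang et al. [2] placed global-local (GL) shrinkage priors on these effects, so that a few may be large while most are negligible. Ghosh et al. [3] carried this construction over to vector responses, and Nishina et al. [4] recently added spatial dependence and componentwise shrinkage. When the regression coefficients have a flat prior, the existence of the posterior requires proof. Theorem 1 of [3], on which inference in that paper rests, settles this question for all proper local and global priors.

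There are two standard routes to such a result. The first, taken in [3], completes the square. The residual cross-product matrix is decomposed about the least squares estimate, the cross term is shown to vanish, a projection term is discarded, and a matrix normal kernel is integrated.

The second route is the shortest earlier one that we know. One selects as many linearly independent rows of the design as there are covariates, and bounds the likelihood factors of all other rows by constants. The selected residuals then become the variables of integration, at the cost of a Jacobian. Gagnon et al. [5] and Gagnon [6] use this device for robust regression, and it adapts to the present model.

The aim of this paper is to show that both computations can be omitted. Any left inverse of the design matrix turns the residual into a translate of the coefficient matrix, up to sign and transposition. Since a linear map is bounded, the likelihood lies below a translate of one fixed integrable function, and propriety follows.

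The model and the propriety theorem are stated in Section 2, where the proof is also compared with the two routes above. Section 3 treats the concentration inequalities of [3], and Section 4 contains final remarks. The proofs of the theorems are in Appendix A and use no result of [3].

The principles behind the argument are known. Fernández et al. [7] used nothing about the random effects beyond the propriety of their distribution, in a model with unknown error variance; see also Rubio and Steel [8]. Michalak and Morris [9] based a general treatment of propriety on bounding likelihoods by exponentiated norms. That a flat prior gives a proper posterior in a location family is classical; see, for example, Appendix A.4 of Gerard and Stephens [10]. Our contribution is the reduction to this last fact through an arbitrary left inverse. We have not seen this step used for the present problem, although so elementary a device may well have appeared elsewhere.

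## 2. The Hierarchical Model

The model of [3] is

$$
\begin{gathered}
y_i=\theta_i+e_i,\qquad \theta_i=Bx_i+u_i,\qquad e_i\sim N_k(0,V_i),\qquad \pi(B)=1,\\
u_i\mid\lambda_i^2,\Sigma\sim N_k(0,\lambda_i^2\Sigma),\qquad \lambda_i^2\sim\pi_{\lambda_i^2},\qquad \Sigma\sim\pi_\Sigma,\qquad i=1,\dots,m.
\end{gathered}
\tag{1}
$$

Here $B$ is a $k\times p$ matrix and $\Sigma$ is a positive definite $k\times k$ matrix. The parameters $B,\Sigma,\lambda_1^2,\dots,\lambda_m^2$ have the product prior, and given these parameters all the $e_i$ and $u_i$ are independent. The $V_i$ are known and positive definite, with eigenvalues at most $v_M$.

Let $Y$, $X$ and $u$ be the matrices with rows $y_i^\top$, $x_i^\top$ and $u_i^\top$. As in [3], we assume that $\operatorname{rank}(X)=p$. Equivalently, $CX=I_p$ for some $p\times m$ matrix $C$.

We write $\|\cdot\|_F$ for the Frobenius norm. For an $m\times k$ matrix $E$ with rows $E_i^\top$, put

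$$
\|E\|_V^2=\sum_{i=1}^m E_i^\top V_i^{-1}E_i,
$$

so that $\|E\|_F^2\le v_M\|E\|_V^2$. Up to a constant, the likelihood is

$$
L(B,u)=\exp\left(-\tfrac12\|Y-u-XB^\top\|_V^2\right).
$$

Let $Q$ denote the joint prior of $(u,\lambda_1^2,\dots,\lambda_m^2,\Sigma)$, which does not involve $B$. The posterior is proportional to $L\,dB\,dQ$. Thus propriety means that

$$
Z(Y)=\iint L(B,u)\,dB\,dQ
$$

is positive and finite.

**Theorem 1** (Ghosh et al. [3]). *In model (1), with $\operatorname{rank}(X)=p$ and known positive definite $V_i$, suppose that $\pi_\Sigma$ and all the $\pi_{\lambda_i^2}$ are proper. Then the posterior is proper for every $Y$.*

The proof is in Appendix A.1. It also gives $Z(Y)\le(2\pi v_M\|C\|_F^2)^{kp/2}$, uniformly in the data and the priors.

**Remark 1.** Each of the earlier routes corresponds to a particular left inverse.

- Completing the square corresponds to $C=(X^\top X)^{-1}X^\top$. It additionally uses the orthogonality of fitted values and residuals, and the normal integral with covariance $(X^\top X)^{-1}$.
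- Selecting rows corresponds to $C=(X_0^{-1},\,0)$, after the areas are ordered so that the first $p$ rows form an invertible matrix $X_0$. It additionally uses the factorization of the likelihood over areas, separate treatment of the two groups of factors, and a substitution with Jacobian $|\det X_0|^k$.

Our proof uses only $CX=I_p$, and its only change of variables is a translation. The extra steps of the earlier routes can improve the constant, but propriety does not need them.

**Remark 2.** The proof uses nothing about $Q$ except that it is a probability measure not depending on $B$. It also applies word for word to a stacked model $y=X\beta+u+e$, with $X$ of full column rank and $e\sim N(0,V)$ for any known positive definite $V$. One takes $\|E\|_V^2=E^\top V^{-1}E$ and writes $\beta$ in place of $B^\top$. Hence it allows errors that are correlated across areas, and it also proves Proposition 3.1 of Nishina et al. [4] on propriety for their spatial model.

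## 3. Shrinkage Factor

The remaining theorems of [3] concern the weight given to the synthetic estimate $Bx_i$ in the conditional posterior mean of $\theta_i$, namely

$$
S_{GL,i}=\left(I_k+V_i\Sigma^{-1}/\lambda_i^2\right)^{-1}V_i\Sigma^{-1}/\lambda_i^2=V_i(V_i+\lambda_i^2\Sigma)^{-1}.
$$

They are not needed for Theorem 1, and we include them for completeness. The method, which bounds the numerator and denominator of a posterior probability separately, is that of [3]. Here the estimate is made once and applied three times.

Throughout this section, the prior of $\lambda_i^2$ is a proper density with support $(0,\infty)$. Its mass on an interval $(\alpha,\beta)$ is denoted by $\Pi(\alpha,\beta)$, and is positive whenever $0\le\alpha<\beta$. We put $r_i=y_i-Bx_i$, and let $s_m$ and $s_M$ be the smallest and largest eigenvalues of $\Sigma$.

**Theorem 2** ([3]). *Let $0<\epsilon<1$, $g>0$ and $c=k(1/\epsilon-1)/\|V_i^{-1}\|_F$. Then*

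$$
P(\|S_{GL,i}\|_F<\epsilon\mid B,\Sigma,y_i)\le
\frac{|V_i+g\Sigma|^{1/2}}{|V_i|^{1/2}}\,
\exp\left(\tfrac12r_i^\top V_i^{-1}r_i\right)
\frac{\Pi(c/\|\Sigma\|_F,\infty)}{\Pi(0,g)}.
$$

The proof is in Appendix A.2. The next two results bound the opposite tail.

**Theorem 3** ([3]). *Let $\epsilon>0$, $d>0$ and $c_1\ge\|V_i\|_F/\epsilon$. Then*

$$
P(\|S_{GL,i}\|_F>\epsilon\mid B,\Sigma,y_i)\le
\frac{|V_i+c_1dI_k|^{1/2}}{|V_i|^{1/2}}\,
\exp\left(\tfrac12r_i^\top V_i^{-1}r_i\right)
\frac{\Pi(0,c_1/s_m)}{\Pi(0,c_1d/s_M)}.
$$

The permitted range of $c_1$ includes the value used in [3]. The proof is in Appendix A.3.

**Theorem 4** ([3]). *For each $\epsilon>0$ and each $\Sigma$, there are finite positive constants $c_3$ and $d$, not depending on $B$ or $y_i$, such that*

$$
P(\|S_{GL,i}\|_F>\epsilon\mid B,\Sigma,y_i)\le c_3\exp\left(-d\|r_i\|_2^2/2\right).
$$

The proof, with explicit constants, is in Appendix A.4.

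## 4. Final Remarks

Propriety in model (1) depends on two facts: the coefficient matrix can be recovered linearly from the regression mean, and the remaining parameters have total prior mass one. The proof uses each fact once and involves no feature of the GL hierarchy.

Compared with [3], it removes the least squares decomposition and the matrix normal distribution. Compared with row selection, which is already short, the saving is smaller: it removes the choice of rows, the splitting of the likelihood and the Jacobian.

The argument does not cover improper priors on $\Sigma$ or the $\lambda_i^2$, which are also excluded in [3]. In that case $Q$ has infinite mass, and a uniform bound on $\int L\,dB$ no longer suffices.

## Appendix A

### Appendix A.1. Proof of Theorem 1

**Proof.** Choose $C$ with $CX=I_p$, and put $\tau^2=v_M\|C\|_F^2>0$. For the residual $E=Y-u-XB^\top$ we have $CE=C(Y-u)-B^\top$. Hence

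$$
\|B^\top-C(Y-u)\|_F^2\le\|C\|_F^2\,\|E\|_F^2\le\tau^2\|E\|_V^2 .
$$

Therefore, for every $u$,

$$
0<\int L(B,u)\,dB\le\int\exp\left(-\frac{\|B^\top-C(Y-u)\|_F^2}{2\tau^2}\right)dB=(2\pi\tau^2)^{kp/2},
\tag{A1}
$$

the last integral being a product of $kp$ univariate normal integrals. Since the priors are proper, $Q$ is a probability measure. Integrating (A1) with respect to $Q$ gives $0<Z(Y)\le(2\pi\tau^2)^{kp/2}$. □

### Appendix A.2. Proof of Theorem 2

**Proof.** We first establish two bounds that serve for all of Theorems 2–4. Write $t=\lambda_i^2$, $S=S_{GL,i}$, $W_t=V_i+t\Sigma$ and $q(t)=r_i^\top W_t^{-1}r_i$, with $q(\infty)=0$.

Given $B$, $\Sigma$ and $t$, we have $y_i\sim N_k(Bx_i,W_t)$. The density of $t$ given $B,\Sigma,y_i$ is thus proportional to $\ell(t)\pi_{\lambda_i^2}(t)$, where $\ell(t)=|W_t|^{-1/2}e^{-q(t)/2}$. Since $W_t$ increases with $t$ in the positive definite order, $|W_t|$ is increasing and $q(t)$ is nonincreasing.

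Let $0\le\alpha<\beta\le\infty$ and $0\le\gamma<\delta<\infty$. Then $\ell\le|V_i|^{-1/2}e^{-q(\beta)/2}$ on $(\alpha,\beta)$, and $\ell\ge|W_\delta|^{-1/2}e^{-q(\gamma)/2}$ on $(\gamma,\delta)$. Restricting the normalizing integral to $(\gamma,\delta)$ yields

$$
P(\alpha<t<\beta\mid B,\Sigma,y_i)\le
\frac{|W_\delta|^{1/2}}{|V_i|^{1/2}}\;e^{\{q(\gamma)-q(\beta)\}/2}\;\frac{\Pi(\alpha,\beta)}{\Pi(\gamma,\delta)}.
\tag{A2}
$$

The second bound is

$$
\frac{k}{\sqrt k+t\|\Sigma\|_F\|V_i^{-1}\|_F}\le\|S\|_F\le\frac{\|V_i\|_F}{t\,s_m}.
\tag{A3}
$$

The left inequality follows from $k=\operatorname{tr}(SS^{-1})\le\|S\|_F\|S^{-1}\|_F$ and $S^{-1}=I_k+t\Sigma V_i^{-1}$. The right inequality holds because $S=V_iW_t^{-1}$ and $W_t^{-1}$ has spectral norm at most $1/(ts_m)$.

Now suppose that $\|S\|_F<\epsilon$. By (A3),

$$
t>\frac{k/\epsilon-\sqrt k}{\|\Sigma\|_F\|V_i^{-1}\|_F}\ge\frac{c}{\|\Sigma\|_F}.
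$$

The theorem follows from (A2) with $(\alpha,\beta,\gamma,\delta)=(c/\|\Sigma\|_F,\infty,0,g)$. □

### Appendix A.3. Proof of Theorem 3

**Proof.** By (A3), $\|S\|_F>\epsilon$ implies $t<c_1/s_m$. Apply (A2) with $(\alpha,\beta,\gamma,\delta)=(0,c_1/s_m,0,c_1d/s_M)$, and use $q(\beta)\ge0$ and $|W_\delta|\le|V_i+c_1dI_k|$. □

### Appendix A.4. Proof of Theorem 4

**Proof.** Put $\beta=\|V_i\|_F/(\epsilon s_m)$, $h=v_M+\beta s_M$ and $\gamma=2h/s_m$. By (A3), $\|S\|_F>\epsilon$ implies $t<\beta$. The eigenvalues of $W_\beta$ are at most $h$, and those of $W_\gamma$ are at least $2h$. Hence

$$
q(\beta)-q(\gamma)\ge\frac{\|r_i\|_2^2}{2h}.
$$

Since $\Pi(0,\beta)\le1$, inequality (A2) with $\alpha=0$ and $\delta=\gamma+1$ gives the result, with

$$
d=\frac1{2h},\qquad c_3=\frac{|W_{\gamma+1}|^{1/2}}{|V_i|^{1/2}\,\Pi(\gamma,\gamma+1)}.\qquad\square
$$
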